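\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Wst}{\overline{W}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Adaptive Incremental Mixture Markov chain Monte Carlo\\ is ergodic without truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Incremental Mixture Markov chain Monte Carlo (AIMM) is an independence sampler that adds a Gaussian component to its proposal whenever it meets a large importance weight. Its convergence is known for a truncated variant, with bounded jumps, adaptation on a compact set and a cap on the number of components. We remove these restrictions and let the defensive weight tend to zero. With ridge-regularized empirical covariances, on which no upper bound is imposed, AIMM is ergodic and satisfies the strong law of large numbers for every target density bounded by $C\exp(-|x|^\alpha)$ for some $\alpha>0$. With covariances chosen by any rule from a compact set of positive definite matrices, the weak law holds for every bounded density $\pi$, and ergodicity holds if $\pi(|x|>R)=o(R^{-2})$. A counterexample shows that $o$ cannot be replaced by $O$. The initial proposal need not dominate the target or even cover its support.\\
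\textbf{keywords}: Adaptive MCMC, Containment, Ergodicity, Incremental mixture, Independence sampler.
\end{abstract}

\section{Introduction}

We study the convergence of an adaptive sampler whose proposal is a mixture with an unlimited number of components. Adaptive Markov chain Monte Carlo methods tune their kernel from their own output \citep{haario2001}, and this feedback can destroy convergence although every kernel preserves the target. \citet{roberts2007} proved that two conditions, diminishing adaptation and containment, are together sufficient for ergodicity. On an unbounded space, containment is usually the hard one to check.

The AIMM algorithm of \citet{maire2019} is an independence sampler that places a new Gaussian component at each proposed point whose importance weight exceeds a threshold. Their Proposition~1 concerns a variant with geometrically damped component weights. It gives diminishing adaptation and leaves containment open. Their Proposition~2, which builds on \citet{craiu2015} and \citet{rosenthal2018}, gives ergodicity for another variant. That variant has bounded jumps, uses a fixed proposal outside a compact set, restricts means and covariances to a compact set, and stops adapting after a fixed number of increments.\footnote{The abstract of the 2016 technical report announced convergence of AIMM itself. The revised version, which we cite throughout, makes the narrower claims described here.}

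Other results on adaptive independence samplers mostly rest on a Doeblin condition, which bounds the ratio of target to proposal \citep{holden2009,giordani2010,martino2013,hofstadler2026}. \citet{brofos2022} require such a bound in probability. \citet{brown2024} treat unbounded weights for a one-parameter family of proposals. The general theorem of \citet{chotard2026} dispenses with compactness, but assumes that the states and the adapted parameters are tight. For AIMM, stability of this kind is the main thing to be proved.

We prove ergodicity and containment for AIMM with its original increment rule, its undamped component weights and its vanishing defensive weight. The only safeguard is a lower bound on the eigenvalues of the covariances. The proof uses two features of the increment rule. First, a region of small target mass can produce increments only at a small rate, and this prevents the mixture from drifting to infinity. Second, a state accepted with a large weight receives a component of its own, which limits the time spent there.

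Several tools are borrowed. Comparison with a frozen kernel comes from \citet{roberts2007}. The coupling of independence samplers goes back to \citet{liu1996}; see \citet{deligiannidis2024} for unbounded weights. \citet{saksman2010} stabilized the adaptive Metropolis algorithm by deriving a law of large numbers from a crude growth bound, and we follow that plan, with a different growth estimate. Drift arguments for an adapted parameter appear in \citet{vihola2011}.

Section~\ref{sec:ex} gives a simple example that the existing theory does not cover. Section~\ref{sec:aimm} defines the algorithm, Section~\ref{sec:conv} states the results and Section~\ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Introductory example}
\label{sec:ex}

\begin{example}
\label{ex:1}
Run AIMM on the target $\pi(x)=e^{-|x|}/2$, $x\in\rset$, with a Gaussian initial proposal and any threshold.
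\end{example}

Every proposal is then a finite Gaussian mixture, so its importance weight is unbounded. No Doeblin condition holds, and none of the kernels is geometrically ergodic \citep{mengersen1996}. Each proposal also gives positive mass to the set where its weight exceeds the threshold. Hence there are almost surely infinitely many increments, and the defensive weight tends to zero. Any cap on the number of components is eventually reached, so convergence of the capped process does not determine the limiting behaviour of AIMM. Theorem~\ref{th:1} below covers this example.

\section{Adaptive Incremental Mixture MCMC}
\label{sec:aimm}

Let $\pi$ and $Q_0$ be bounded probability densities on $\rset^d$. A density and its distribution share the same symbol. Put $\bar\pi=\sup\pi$ and $\Xset=\{\pi>0\}$. The parameters are $\Wst>0$, $\kappa>0$, $\gamma\in[0,1)$ and an integer $N_0\ge0$. The process starts from any $X_0\in\Xset$, and $\F_n$ denotes its history up to time $n$.

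\subsection{Transition kernel}

At iteration $n$, the algorithm draws $Y_{n+1}\sim Q_n$ and an independent uniform variable $U_{n+1}$. With $W_n=\pi/Q_n$, it sets $X_{n+1}=Y_{n+1}$ if $U_{n+1}<W_n(Y_{n+1})/W_n(X_n)$, and $X_{n+1}=X_n$ otherwise. In terms of $v_n=Q_n/\pi$, defined on $\Xset$, the kernel and the acceptance probability are
\begin{equation}
\label{eq:K}
\begin{aligned}
K_n(x,\rmd y)&=\{v_n(x)\wedge v_n(y)\}\,\pi(\rmd y)+\{1-a_n(x)\}\,\delta_x(\rmd y),\\
a_n(x)&=\int \{v_n(x)\wedge v_n(y)\}\,\pi(\rmd y).
\end{aligned}
\end{equation}

\subsection{Incremental process}

If $n>N_0$ and $W_n(Y_{n+1})>\Wst$, a Gaussian component is added, with mean $Y_{n+1}$, covariance $\Sigma_n(Y_{n+1})$ and weight $\{\pi(Y_{n+1})/\bar\pi\}^\gamma$. Let $\phi_1,\dots,\phi_{M_n}$ be the components present at time $n$ and $\beta_1,\dots,\beta_{M_n}$ their weights. The proposal is $Q_0$ while $M_n=0$, and afterwards
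\begin{equation}
\label{eq:Q}
Q_n=\omega_nQ_0+(1-\omega_n)G_n,\qquad
G_n=\frac1{B_n}\sum_{\ell=1}^{M_n}\beta_\ell\phi_\ell,\qquad
B_n=\sum_{\ell=1}^{M_n}\beta_\ell .
\end{equation}
The defensive weight is $\omega_n=(1+\kappa M_n)^{-1}$, as in Section~3.6 of \citet{maire2019}. The constant $\bar\pi$ cancels in \eqref{eq:Q} and only serves to make $\beta_\ell\le1$. Using an unnormalized target in the increment test amounts to changing $\Wst$.

\subsection{Increment design}

A \emph{covariance rule} is any choice of matrices $\Sigma_n(y)$ depending measurably on $y$ and $\F_n$. The \emph{empirical rule} is
\begin{equation}
\label{eq:emp}
\Sigma_n(y)=\mathrm{Cov}\{\mathfrak N_n(y)\}+\epsilon I,\qquad\epsilon>0 .
\end{equation}
Here $\mathfrak N_n(y)$ lists, with multiplicity, those of $X_1,\dots,X_n$ that lie within some radius of $y$ for a fixed Mahalanobis distance. The empirical covariance of fewer than two points is zero. \citet{maire2019} take a radius proportional to $\pi(y)$ times the number of accepted moves; we allow any radius determined by $y$ and $\F_n$. Some regularization is needed, since the neighbourhood can be empty. We use the ridge $\epsilon I$ of \citet{haario2001}.

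The mean squared Mahalanobis distance to $y$ over $\mathfrak N_n(y)$ is at most the same mean over all $n$ points. Therefore \eqref{eq:emp} satisfies
\begin{equation}
\label{eq:growth}
\Sigma_n(y)\preceq C(1+|y|^2+V_n)I,\qquad V_n=\frac1n\sum_{i=1}^n|X_i|^2 ,
\end{equation}
for a constant $C$.

\section{Ergodicity of AIMM}
\label{sec:conv}

\subsection{Notation}

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $\pi(f)=\int f\,\rmd\pi$. The letters $c,C$ denote positive deterministic constants, and $\xi,\zeta$ denote positive finite random constants. They do not depend on time and may change from line to line.

\subsection{Ergodicity of adaptive Markov chains}

The process is \emph{ergodic} if $\|\proba(X_n\in\cdot)-\pi\|\to0$ for every starting point in $\Xset$. We also verify the containment condition of \citet{roberts2007}. We state it asymptotically, because the initial kernel need not be irreducible.

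\begin{condition}[Containment]
For every $\eta>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\proba\{\|K_n^L(X_n,\cdot)-\pi\|>\eta\}=0 .$$
\end{condition}

\subsection{Main ergodicity results}

The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{A}1.] The densities $\pi$ and $Q_0$ are bounded, and $Q_0(W_0>\Wst)>0$.
\item[\textbf{A}2.] There is $\epsilon>0$ such that $\Sigma_n(y)\succeq\epsilon I$ for all $n$ and $y$.
\end{itemize}
The second part of \textbf{A}1 only excludes the case in which AIMM never adapts.

\subsubsection{Proposal with unrestricted empirical covariances}

\begin{theorem}
\label{th:1}
Assume that $\pi(x)\le C\exp(-|x|^\alpha)$ for some $C,\alpha>0$. Let the covariances follow the empirical rule \eqref{eq:emp}, or any other rule satisfying \eqref{eq:growth}. Then AIMM is ergodic and satisfies containment. Moreover, for every measurable $f$ bounded in absolute value by a polynomial,
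$$\frac1n\sum_{t=1}^nf(X_t)\to\pi(f)\qquad\text{almost surely.}$$
\end{theorem}

The proof, in Appendix~\ref{app:1}, uses Theorem~\ref{th:2} below.

\begin{remark}
The target need not be continuous or have connected support. The hypothesis holds for every log-concave density and for the four targets used by \citet{maire2019}, including the banana-shaped one.
\end{remark}

\subsubsection{Proposal with stable covariances}

Much heavier tails are allowed under the following assumption.
\begin{itemize}
\item[\textbf{B}.] There are a locally bounded function $h\ge1$ with $\sup\pi^{1-\gamma}h^{d/2}<\infty$ and an almost surely finite random variable $\Xi\ge1$ such that $\Sigma_n(y)\preceq\Xi\,h(y)I$ for all $n$ and $y$.
\end{itemize}
If the covariances lie in a compact set, then \textbf{B} holds with $h=1$ for every bounded target. In that case \textbf{A}2 is equivalent to the lower bound on determinants used by \citet{maire2019}.

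\begin{theorem}
\label{th:2}
Assume \textbf{B}.
\begin{itemize}
\item[(i)] Almost surely, there is $\xi>0$ such that $Q_n(x)\ge\xi e^{-C|x|^2}$ for all $x$ and all $n$ with $M_n\ge1$.
\item[(ii)] For every bounded measurable $f$, $n^{-1}\sum_{t=1}^nf(X_t)\to\pi(f)$ in probability.
\item[(iii)] AIMM is ergodic and satisfies containment provided that
\begin{equation}
\label{eq:tail}
R^2\,\pi(|x|>R)\to0\qquad(R\to\infty).
\end{equation}
In particular, this holds if $\pi$ has a finite second moment.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:2}. The order of decay in \eqref{eq:tail} is sharp.

\begin{theorem}
\label{th:3}
Let $d=1$ and $Q_0=\mathcal N(0,1)$. For any parameters $\Wst,\kappa,\gamma,N_0$, there are a target satisfying \textbf{A}1 and $\pi(|x|>R)=O(R^{-2})$, and a covariance rule with values in $\{1,8\}$, for which AIMM is not ergodic.
\end{theorem}

The proof is in Appendix~\ref{app:3}.

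\section{Discussion}
\label{sec:disc}

AIMM needs no permanent defensive component: by Theorem~\ref{th:2}(i), the increment rule maintains a Gaussian lower bound on the proposal by itself. Bounded jumps and a compact adaptation region are also unnecessary. The cap on the number of components has a real effect, since it stops the adaptation and so allows Proposition~2 of \citet{maire2019} to hold without a tail condition. Theorems~\ref{th:2} and~\ref{th:3} identify the cost of removing it, over all rules with covariances in a compact set. Averages remain consistent for every bounded target, while marginal convergence has its threshold at tails of order $R^{-2}$.

The rule in Theorem~\ref{th:3} is designed to fail. We do not know whether the unrestricted empirical rule can fail for a target with polynomial tails. We prove no rate of convergence, and we do not treat the fast variant of AIMM, which deletes old components.

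\appendix

\section{Preliminary results}
\label{app:0}

In this appendix we assume \textbf{A}1, \textbf{A}2 and
\begin{equation}
\label{eq:Xi}
\Sigma_n(y)\preceq\Xi_nh(y)I,
\end{equation}
where $h\ge1$ is locally bounded and the finite random variables $\Xi_n\ge1$ are nondecreasing. We use the following notation.
\begin{itemize}
\item $T_1=\min\{n:M_n=1\}$. It is almost surely finite by \textbf{A}1.
\item $\bar Q$ is a constant that bounds $Q_0$ and all possible components, and hence every $Q_n$.
\item For $T_1\le k\le t$, $\theta_{k,t}=\min\{\omega_t/\omega_k,\,B_k/B_t\}$ and $\Lambda_k=\log(B_k/\omega_k)$. The sequence $\Lambda_k$ is nondecreasing.
\item A state $x$ is \emph{entered at iteration $k$} if $Y_{k+1}=x$ is accepted. It is \emph{light} if $W_k(x)\le\Wst$, and \emph{heavy} otherwise.
\end{itemize}

\subsection{Evolution of the proposal}

\begin{lemma}
\label{lem:dil}
Let $T_1\le k\le t$.
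\begin{itemize}
\item[(a)] $Q_t\ge\theta_{k,t}Q_k$, $\;\|Q_t-Q_k\|\le1-\theta_{k,t}$ and $|Q_t-Q_k|\le(1-\theta_{k,t})\bar Q$.
\item[(b)] $\theta_{k,t}\ge B_k/(B_k+t-k)$ and $\theta_{k,t}^2\le e^{-(\Lambda_t-\Lambda_k)}\le\theta_{k,t}$.
\item[(c)] For each $N>0$, almost surely, all large $k$ satisfy $\theta_{k,k+j}\ge N/(N+j)$ for every $j\ge0$.
\item[(d)] If $x$ is entered at iteration $k$ and $t>k$, then
$$v_t(x)\ge\frac{\theta_{k,t}}{\Wst}\quad\text{if $x$ is light},\qquad
v_t(x)\ge\frac{c\,\Xi_k^{-d/2}}{B_t\,\pi(x)^{1-\gamma}h(x)^{d/2}}\quad\text{if $x$ is heavy}.$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) The coefficient in $Q_t$ of $Q_0$, and of each component, is at least $\theta_{k,t}$ times its coefficient in $Q_k$. Thus $Q_t=\theta_{k,t}Q_k+(1-\theta_{k,t})Q'$ for a density $Q'\le\bar Q$.

(b) Both $B$ and $M$ increase by at most one per iteration, $B_k\le M_k$, and $\omega_t/\omega_k\ge M_k/M_t$. This gives the first bound. The others compare the minimum of two numbers in $(0,1]$ with their product.

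(c) A positive nondecreasing sequence $b_k$ with bounded increments satisfies $\sup_{i\ge k}(b_{i+1}-b_i)/b_k\to0$, because either it diverges or its increments tend to zero. Apply this to $B_k$ and to $1/\omega_k$.

(d) The first bound follows from (a). For the second, keep in $Q_t(x)$ only the component centred at $x$, and use \eqref{eq:Xi} and $1-\omega_t\ge\kappa/(1+\kappa)$.
\end{proof}

We often use the following \emph{holding bound}, which follows by successive conditioning. Let $k$ be a finite stopping time, let $E_i\in\F_{k+i}$, and let $p_i\ge0$ and $j$ be $\F_k$-measurable. Then
\begin{equation}
\label{eq:hold}
\proba\Big(\bigcap_{i=1}^j E_i^c\cap\{\proba(E_i\mid\F_{k+i-1})\ge p_i\}\Bigm|\F_k\Big)\le\exp\Big(-\sum_{i=1}^jp_i\Big).
\end{equation}
In particular, the bound applies to $\Gamma\cap\bigcap_iE_i^c$ for any event $\Gamma$ on which the lower bounds $p_i$ hold, even if $\Gamma$ depends on the future. We also use
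\begin{equation}
\label{eq:geo}
\sum_{j\ge0}ve^{-cjv}\le v+1/c\qquad(v\ge0).
\end{equation}

\subsection{Stability of the mixture}

\begin{lemma}
\label{lem:stab}
Almost surely, there is $\xi_0>0$ with the following property. If $R_n\ge1$ is nondecreasing and $\Xi_n^{d/2}\pi(|y|>R_n)\le\xi_0$ for all large $n$, then for some $\xi>0$,
$$Q_n(x)\ge\xi\,\Xi_n^{-2d}\exp\{-C(R_n^2+|x|^2)\}\qquad(n\ge T_1,\ x\in\rset^d).$$
\end{lemma}

\begin{proof}
Write a component as $\phi(x)=Z^{-1}\exp(-|x-\mu|_\Sigma^2/2)$, where $|x|_\Sigma^2=x^\top\Sigma^{-1}x$. By \textbf{A}2, $Z\ge c$ and $|y-\mu|^2_\Sigma/2\le|x-\mu|_\Sigma^2+|x-y|^2/\epsilon$. Hence $\phi(y)\ge c\,\phi(x)^2e^{-|x-y|^2/\epsilon}$, and Jensen's inequality gives
\begin{equation}
\label{eq:harnack}
G_n(y)\ge c\,G_n(x)^2e^{-|x-y|^2/\epsilon}.
\end{equation}
Fix a bounded set $H$ of positive Lebesgue measure on which $\pi$ is bounded away from zero. For $n\ge T_1$ put $q_n=G_n(H)$ and $s_n=B_nq_n$. The sequence $s_n$ is positive and nondecreasing, with increments at most one. Use \eqref{eq:harnack} with a point $x\in H$ at which $G_n$ is at least its average over $H$, and then integrate \eqref{eq:harnack} over $y\in H$. This gives, respectively, the two bounds
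\begin{equation}
\label{eq:two}
c\,q_n^2e^{-C|x|^2}\le G_n(x)\le C\sqrt{q_n}\,e^{C|x|^2}\qquad(x\in\rset^d).
\end{equation}

We show that $\log q_n$ has nonnegative drift when $q_n$ is small. Since $\omega_n\le1/(\kappa B_n)\le q_n/(\kappa s_{T_1})$, we have $Q_n(x)\le\zeta\sqrt{q_n}\,e^{C|x|^2}$. Also $Q_n<\pi/\Wst$ wherever an increment is triggered. So the conditional probability $p_n$ of an increment satisfies
\begin{equation}
\label{eq:pn}
p_n\le\zeta\sqrt{q_n}\,e^{CR_n^2}+\pi(|y|>R_n)/\Wst .
\end{equation}
If $q_n$ is below a suitable random constant, the same bound on $Q_n$ shows that $W_n>\Wst$ throughout $H$. A proposal in $H$ has probability at least $cq_n$. It then adds a component with weight at least $c$ that gives $H$ mass at least $c\,\Xi_n^{-d/2}$. Thus $\esp(s_{n+1}-s_n\mid\F_n)\ge c\,\Xi_n^{-d/2}q_n$, and
\begin{align*}
\Delta_n:=\esp(\log q_{n+1}-\log q_n\mid\F_n)
&\ge\frac{\esp(s_{n+1}-s_n\mid\F_n)}{s_n+1}-\frac{p_n}{B_n}\\
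&\ge\frac{\xi_1\Xi_n^{-d/2}-p_n}{B_n},\qquad \xi_1=\frac{c\,s_{T_1}}{s_{T_1}+1}.
\end{align*}
Take $\xi_0=\Wst\xi_1/2$. By \eqref{eq:pn}, there is $\xi_2\in(0,1)$ such that, for all $n$ from some $n_1\ge T_1$ on,
\begin{equation}
\label{eq:drift}
q_n\le q_n^*:=\xi_2\,\Xi_n^{-d}e^{-2CR_n^2}\quad\Longrightarrow\quad\Delta_n\ge0 .
\end{equation}

Next,
$$\sum_{n\ge T_1}\Big(\frac{s_{n+1}-s_n}{s_n}\Big)^2
\le\Big(1+\frac1{s_{T_1}}\Big)\sum_{n\ge T_1}\Big(\frac1{s_n}-\frac1{s_{n+1}}\Big)
\le\Big(1+\frac1{s_{T_1}}\Big)\frac1{s_{T_1}},$$
and the same holds for $B_n$. The sum of the squared increments of $\log q_n=\log s_n-\log B_n$ therefore has a finite $\F_{T_1}$-measurable bound. In particular these increments are bounded. Moreover, given $\F_{T_1}$, the martingale $\log q_n-\sum_{T_1\le k<n}\Delta_k$ is bounded in $L^2$, and hence almost surely bounded.

Fix such a path and $n\ge n_1$ with $q_n\le q_n^*$. Let $k$ be the last time in $[n_1,n)$ with $q_k>q_k^*$. By \eqref{eq:drift}, $\Delta_i\ge0$ for $k<i<n$, so $\log q_n\ge\log q_k^*-\zeta\ge\log q_n^*-\zeta$. If there is no such $k$, then $\log q_n\ge\log q_{n_1}-\zeta$. Thus $q_n\ge\xi q_n^*$ for all $n\ge T_1$, and the lower bound in \eqref{eq:two} completes the proof.
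\end{proof}

\subsection{Comparison with a stationary chain}

Put $e_{t,L}=\|\proba(X_{t+L}\in\cdot\mid\F_t)-\pi\|$ and $\psi(\delta)=\delta+\int\{\pi(x)\wedge\delta\}\,\rmd x$. By dominated convergence, $\psi(\delta)\to0$ as $\delta\to0$.

\begin{lemma}
\label{lem:win}
Let $L\ge1$ and $u,\delta\in(0,1/2]$. On the event $\{t\ge T_1,\ v_t(X_t)\ge u,\ \pi(v_t<u)\le1/2\}$,
$$e_{t,L}\le e^{-Lu/4}+(1+2Lu)\,\pi(v_t<u)+CL\psi(\delta)+\proba(\Lambda_{t+L}-\Lambda_t>\delta\mid\F_t).$$
On the same event, $\|K_t^L(X_t,\cdot)-\pi\|$ is at most the sum of the first two terms.
\end{lemma}

\begin{proof}
Condition on $\F_t$ and draw $Z_t\sim\pi$. After each iteration $s\ge t$ of AIMM, use auxiliary randomness to draw $Z_{s+1}$ so that $(X_{s+1},Z_{s+1})$ is a maximal coupling of $K_s(X_s,\cdot)$ and $K_t(Z_s,\cdot)$. Then $Z_s\sim\pi$ for every $s$. At the cost of the last term in the bound, we need only consider iterations $s<t+L$ with $\Lambda_s-\Lambda_t\le\delta$. For these, $\theta_{t,s}\ge1-\delta$, and in particular $v_s\ge v_t/2$.

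Let $A=\{v_t<u\}$. We have $Z_t\in A$ with probability $\pi(A)$. In one iteration, $Z$ enters $A$ with probability at most $Q_t(A)\le u\pi(A)$, and $X$ does so with probability at most $u\pi(A)+\delta$.

While both chains are outside $A$, \eqref{eq:K} shows that they agree after the next step with probability at least $(u/2)\pi(A^c)\ge u/4$. So the probability that they avoid $A$ and never meet is at most $e^{-Lu/4}$.

If $X_s=Z_s=z$, then by \eqref{eq:K} and Lemma~\ref{lem:dil}(a) they separate with probability at most
$$1\wedge\Big(|v_s(z)-v_t(z)|+\int|v_s-v_t|\,\rmd\pi\Big)\le2\delta+\Big(1\wedge\frac{\delta\bar Q}{\pi(z)}\Big).$$
The right side has $\pi$-integral at most $C\psi(\delta)$. Adding these contributions bounds the conditional probability that $X_{t+L}\ne Z_{t+L}$. For the last assertion, repeat the argument with every $K_s$ equal to $K_t$.
\end{proof}

Let $f$ be bounded and $L\le n$. Split the sum of the variables $f(X_{t+L})-\esp\{f(X_{t+L})\mid\F_t\}$ into $L$ martingales, according to the residue of $t$ modulo $L$. Doob's inequality then gives
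\begin{equation}
\label{eq:lln}
\max_{m\le n}\Big|\sum_{t=1}^m\{f(X_t)-\pi(f)\}\Big|\le\|f\|_\infty\Big(2\sum_{t<n}e_{t,L}+\mathcal R\Big),\qquad\esp\mathcal R\le C\sqrt{nL},
\end{equation}
where $\mathcal R\ge0$ also absorbs the $O(L)$ boundary terms.

\section{Proof of Theorem \ref{th:2}}
\label{app:2}

Part (i) is Lemma~\ref{lem:stab} with $\Xi_n=\Xi$ and with $R_n$ equal to a large random constant.

Fix $\eta\in(0,1/2)$. We choose constants $c_0$, $N$ and $n_0$, in this order, so that the following event $\Gamma$ has probability at least $1-\eta$:
$$T_1\le n_0,\qquad\Xi\le1/c_0,\qquad Q_k(x)\ge c_0e^{-C|x|^2}\ \text{ and }\ \theta_{k,k+j}\ge\frac N{N+j}\quad(k\ge n_0,\ j\ge0,\ x\in\rset^d).$$
This is possible by (i) and Lemma~\ref{lem:dil}(c), whatever the value of $N$. Put
$$c_1=\int\{\pi(x)\wedge c_0e^{-C|x|^2}\}\,\rmd x,\qquad g(u)=\pi\{x:c_0e^{-C|x|^2}<u\bar\pi\},$$
and take $N$ with $c_1N(1\wedge\Wst^{-1})\ge2$. Let $\Gamma_k\in\F_k$ be the event that the lower bound on $Q_k$ holds. On $\Gamma_k$,
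\begin{equation}
\label{eq:acc}
a_k(x)\ge c_1\{v_k(x)\wedge1\},\qquad\pi(v_k<u)\le g(u).
\end{equation}
As $u\to0$ we have $g(u)\to0$, and \eqref{eq:tail} implies $g(u)\log(1/u)\to0$.

Let $P_n(u)=\proba(\Gamma,\ v_n(X_n)<u)$. We shall prove that
\begin{align}
&\lim_{u\to0}\limsup_{m\to\infty}\frac1m\sum_{n\le m}P_n(u)=0,\label{eq:ces}\\
&\lim_{u\to0}\limsup_{n\to\infty}P_n(u)=0\qquad\text{under \eqref{eq:tail}}.\label{eq:tight}
\end{align}

\subsection{The weight of the current state}

Let $k_n$ be the iteration at which $X_n$ was entered, with $k_n=-1$ before the first move. On $\Gamma$, $\inf_{k\ge n_0}a_k(x)>0$ for each $x\in\Xset$. So $\proba(\Gamma,\,k_n<n_0)\to0$ by \eqref{eq:hold}, and we may restrict to $k_n\ge n_0$.

\emph{Light states.} By Lemma~\ref{lem:dil}(d), \eqref{eq:acc} and \eqref{eq:hold},
$$\proba(\Gamma,\ k_n=n-j\ge n_0,\ X_n\text{ light})\le\exp\Big(-\sum_{i=1}^{j-1}\frac2{N+i}\Big)\le Cj^{-2}.$$
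On this event $v_n(X_n)\ge N/\{\Wst(N+j)\}$. Hence the contribution of light states to $P_n(u)$ tends to zero with $u$, uniformly in $n$.

\emph{Heavy states when $B_\infty:=\lim_nB_n$ is finite.} By \textbf{B} and Lemma~\ref{lem:dil}(d), on $\Gamma$ a heavy state satisfies
\begin{equation}
\label{eq:heavy}
v_t(x)\ge c/B_t
\end{equation}
at all times after its entry. The contribution of this case is at most $\proba(c/u<B_\infty<\infty)$, which tends to zero with $u$.

\emph{Heavy states entered long ago.} It remains to treat heavy states on $\{B_\infty=\infty\}$. Fix $D\ge1$, let $n\ge(1+D)n_0$, and define
$$\sigma=\sigma_n=\min\{k:k+DB_k\ge n\},\qquad b=B_\sigma .$$
Then $\sigma$ is a stopping time, and
$$\frac n{1+D}\le\sigma\le n,\qquad D(b-1)-1\le n-\sigma\le Db .$$
For each fixed $b_0\ge2$ we have $\proba(B_\infty=\infty,\,b<b_0)\to0$. By \eqref{eq:acc} and \eqref{eq:heavy}, on $\Gamma\cap\{b\ge b_0\}$ a heavy state entered before $\sigma$ and still occupied is left at iteration $\sigma+i$ with probability at least $c/(b+i)$. Since $1+(n-\sigma)/b\ge D/2$, \eqref{eq:hold} gives
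\begin{equation}
\label{eq:old}
\proba(\Gamma,\ b\ge b_0,\ n_0\le k_n<\sigma,\ X_n\text{ heavy})\le(D/2)^{-c},
\end{equation}
where $c$ does not depend on $D$.

\emph{States entered after $\sigma$, on average.} For $\sigma\le k\le t\le n$, Lemma~\ref{lem:dil} gives, on $\Gamma$,
\begin{equation}
\label{eq:D}
v_t\ge v_k/(1+D),\qquad a_t\ge c_D(v_k\wedge1),\qquad c_D=c_1/(1+D).
\end{equation}
Let $u'=(1+D)u\le1$. Integrating over $Y_{k+1}$, whose law on $\Xset$ is $v_k\,\rmd\pi$, and using \eqref{eq:hold}, we obtain
$$\proba(\Gamma,\ k_n=k\ge\sigma_n,\ v_n(X_n)<u)\le\esp\Big[\ind_{\Gamma_k}\int_{v_k<u'}v_ke^{-c_D(n-k-1)v_k}\,\rmd\pi\Big].$$
By \eqref{eq:geo} and \eqref{eq:acc}, the sum of the right side over $n>k$ is at most $(1+c_D^{-1})g(u')$. The contribution of these states to the average in \eqref{eq:ces} therefore has the same bound. Letting $m\to\infty$, then $u\to0$, then $D\to\infty$ proves \eqref{eq:ces}.

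\emph{States entered after $\sigma$, at a fixed time.} Assume \eqref{eq:tail}. Condition on $\F_\sigma$, on the event $b\ge b_0$. Put $\ell=\lfloor b^{1/3}\rfloor$ and $r=n-\ell$, so that $r\ge\sigma$ if $b_0$ is large.

Let $\sigma\le k<r$ and $j=n-k-1\in[\ell,Db]$. The conditional probability of $\Gamma\cap\{k_n=k\}$ is at most
$$\esp\Big[\ind_{\Gamma_k}\int v_ke^{-c_Dj(v_k\wedge1)}\,\rmd\pi\Bigm|\F_\sigma\Big]\le e^{-c_D\sqrt\ell}+\frac{g(\ell^{-1/2})}{c_Dj}.$$
Here we split the integral at $v_k=\ell^{-1/2}$, and used $\int v_k\,\rmd\pi\le1$ and $ve^{-av}\le1/a$. The sum over these $k$ is at most
$$Db\,e^{-c_D\sqrt\ell}+c_D^{-1}g(\ell^{-1/2})\{1+\log(Db)\},$$
which tends to zero as $b\to\infty$. This is the only use of \eqref{eq:tail}.

For $r\le k<n$, Lemma~\ref{lem:dil} gives $\|Q_k-Q_r\|\le\ell/b$. Apply \eqref{eq:D} from time $r$, and replace the law of $Y_{k+1}$ by $Q_r$. The conditional probability of $\Gamma\cap\{k_n\ge r,\ v_n(X_n)<u\}$ is then at most
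$$\frac{\ell^2}b+\esp\Big[\ind_{\Gamma_r}\int_{v_r<u'}\sum_{j\ge0}v_re^{-c_Djv_r}\,\rmd\pi\Bigm|\F_\sigma\Big]\le b^{-1/3}+(1+c_D^{-1})g(u').$$
Combine these bounds with \eqref{eq:old}. Letting $n\to\infty$, $b_0\to\infty$, $u\to0$ and $D\to\infty$, in this order, proves \eqref{eq:tight}.

\subsection{Ergodicity, containment and the weak law}

Assume \eqref{eq:tail}. Choose $\lambda$ with $e^{-\lambda/4}\le\eta$. Then choose $u\le1/2$ with $(3+2\lambda)g(u)\le\eta$ and $\limsup_nP_n(u)\le\eta$. Put $L=\lceil\lambda/u\rceil$, and take $\delta$ so small that the term $CL\psi(\delta)$ in Lemma~\ref{lem:win} is at most $\eta$. By Lemma~\ref{lem:dil}(b) and (c), $\Lambda_{t+L}-\Lambda_t\to0$ almost surely. Hence Lemma~\ref{lem:win} gives
$$\limsup_t\esp e_{t,L}\le5\eta,\qquad\limsup_t\esp\|K_t^L(X_t,\cdot)-\pi\|\le5\eta .$$
Now $\|\proba(X_{t+L}\in\cdot)-\pi\|\le\esp e_{t,L}$, and $\|K_t^L(x,\cdot)-\pi\|$ is nonincreasing in $L$. Since $\eta$ is arbitrary, (iii) follows.

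Without \eqref{eq:tail}, the same choices made with \eqref{eq:ces} give $\limsup_nn^{-1}\sum_{t<n}\esp e_{t,L}\le5\eta$. Together with \eqref{eq:lln}, this proves (ii). \qed

\section{Proof of Theorem \ref{th:1}}
\label{app:1}

By \eqref{eq:growth}, the bound \eqref{eq:Xi} holds with $h(y)=1+|y|^2$ and $\Xi_n=C(1+\max_{k\le n}V_k)$. We first show that $\Xi_n$ grows at most like a power of $\log n$. This is enough for the strong law, which in turn shows that $\Xi_n$ is bounded.

\subsection{A growth bound}

\begin{lemma}
\label{lem:grow}
Almost surely, $\max_{t\le n}|X_t|\le(\log n)^{7/\alpha}$ for all large $n$.
\end{lemma}

\begin{proof}
Put $\Psi=\log(\bar\pi/\pi)\in[0,\infty]$, so that $|x|^\alpha\le\Psi(x)+C$. By the Borel--Cantelli lemma, almost surely for all large $t$,
$$U_{t+1}\ge t^{-2},\qquad Q_t(Y_{t+1})\ge t^{-2}(1+|Y_{t+1}|)^{-d-1}.$$
Lemma~\ref{lem:dil} gives $Q_t\ge(\xi/t)Q_k$ for $T_1\le k\le t$, and $Q_{T_1}$ is positive everywhere. Hence also $Q_t(X_t)\ge t^{-4}(1+|X_t|)^{-d-1}$ for large $t$. So there is a random $t_0\ge T_1$ such that
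$$|\log Q_t(x)|\le C\log\{t+\Psi(x)\}\qquad(t\ge t_0,\ x\in\{X_t,Y_{t+1}\}).$$
Let $J=\lceil\log^2n\rceil$. We claim that for large $n$, if $t_0\le t\le n$ and $\Psi(X_t)\le n$, then
\begin{equation}
\label{eq:step}
\Psi(X_{t+1})\le\min\{\Psi(X_t),\Psi(Y_{t+1})\}+J .
\end{equation}
If the move is accepted, then $\Psi(Y_{t+1})$ is finite and at most $\Psi(X_t)+C\log\{n+\Psi(Y_{t+1})\}$. This forces $\Psi(Y_{t+1})\le2n$, and \eqref{eq:step} follows. If the move is rejected, then $W_t(Y_{t+1})\le W_t(X_t)$, so $\Psi(X_t)\le\Psi(Y_{t+1})+\log\bar Q+C\log(2n)$. This proves the claim.

Let $A_i=\{\Psi\le iJ^2\}$ for $1\le i\le J+1$. For large $n$, the states $X_0,\dots,X_{t_0}$ lie in $A_1$. Suppose that $\Psi(X_t)$ first exceeds $(J+1)J^2+J$ at a time $T\le n$. Let $\tau_i$ be the last time $t<T$ with $\Psi(X_t)\le iJ^2+J$. Then $t_0\le\tau_1\le\dots\le\tau_{J+1}$. For $i\le J$, \eqref{eq:step} has two consequences for the iterations in $[\tau_i,\tau_{i+1})$:
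\begin{itemize}
\item no proposal falls in $A_i$, by the definition of $\tau_i$;
\item at least $J-1$ proposals fall in $A_{i+1}$, because $X_{\tau_{i+1}}\notin A_{i+1}$ and each accepted move raises $\Psi$ by at most $J$.
\end{itemize}
The function $t\mapsto e^{\Lambda_t}Q_t(x)$ is nondecreasing by Lemma~\ref{lem:dil}. So the numbers $F_i=e^{\Lambda_{\tau_i}}Q_{\tau_i}(A_i)$ are nondecreasing, and for large $n$ they lie between a positive random constant and $n(1+\kappa n)$. Since $2^J$ grows faster than any power of $n$, some $i\le J$ has $F_{i+1}\le2F_i$. For this $i$, monotonicity gives
\begin{equation}
\label{eq:ratio}
Q_t(A_{i+1})\le2Q_t(A_i)
\end{equation}
throughout $[\tau_i,\tau_{i+1}]$.

Thus there are $s\le n$ and $i\le J$ for which the following event occurs: the first $J-1$ proposals that fall in $A_{i+1}$ from iteration $s$ on all miss $A_i$, and each is drawn from a density satisfying \eqref{eq:ratio}. For fixed $s$ and $i$, this event has probability at most $2^{1-J}$, by conditioning on the successive proposals in $A_{i+1}$. Since $\sum_nnJ2^{1-J}<\infty$, almost surely $\max_{t\le n}\Psi(X_t)\le2J^3$ for all large $n$. The lemma follows.
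\end{proof}

\subsection{Time spent at large weights}

Call a deterministic sequence \emph{negligible} if it is $O((\log n)^{-p})$ for every $p$. Put
$$R_n=1\vee(\log n)^{1/3},\qquad u=n^{-1/8},\qquad N=200\,\Wst .$$
Both $\chi_n=\pi(|x|>R_n)$ and $\sup_{|x|>R_n}\pi(x)^{1-\gamma}h(x)^{d/2}$ are negligible, the latter because $\gamma<1$. Let $\Omega_n$ be the event on which the following hold.
\begin{itemize}
\item[(a)] $T_1\le\sqrt n$, $B_{T_1}\ge1/n$, and $v_t(x)\ge\sqrt u$ for $T_1\le t\le n$ and all $x\in\Xset$ with $|x|\le R_n$.
\item[(b)] Every state $x$ with $|x|>R_n$ that is visited by time $n$ was entered at an iteration $k\ge T_1$, and for all $j\ge1$,
$$v_{k+j}(x)\ge\frac{200}{N+j}\quad\text{if $x$ is light},\qquad v_{k+j}(x)\ge\frac{\log^2n}{B_k+j}\quad\text{if $x$ is heavy}.$$
\end{itemize}
Almost surely, $\Omega_n$ holds for all large $n$. Indeed, Lemma~\ref{lem:grow} gives $\Xi_n\le(\log n)^C$ eventually. Lemma~\ref{lem:stab} then applies, and bounds $Q_t(x)$ below by $n^{-o(1)}$ in the range of (a). Part (b) follows from Lemma~\ref{lem:dil}(c) and (d), since the finitely many states visited before Lemma~\ref{lem:dil}(c) applies eventually lie in $\{|x|\le R_n\}$.

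From now on $n$ is large. On $\Omega_n$, for $T_1\le t\le n$,
\begin{equation}
\label{eq:acc2}
a_t(x)\ge\tfrac12\{v_t(x)\wedge\sqrt u\},\qquad\pi(v_t<u)\le\chi_n .
\end{equation}
Consider a state $x$ as in (b). Put $j_0=1/u$ if it is light, and $j_0=B_k\vee(1/u)$ if it is heavy. The lower bounds on $a_{k+j}(x)$ given by (b) and \eqref{eq:acc2}, summed over $1\le j\le j_0$, are at least
$$\sum_{200/\sqrt u\le j\le1/u}\frac{100}{N+j}\qquad\text{and}\qquad\frac{\lfloor j_0\rfloor}2\Big(\sqrt u\wedge\frac{\log^2n}{2j_0}\Big)$$
in the two cases. Both exceed $3\log n$. By \eqref{eq:hold} and a union bound over $k$, outside a subset of $\Omega_n$ of probability at most $n^{-2}$, no such state is still occupied at a time $k+j\le n$ with $j>j_0$.

Now let $j\le j_0$. If $x$ is light, or if $B_k\le1/u$, then (b) gives $v_{k+j}(x)\ge u$. Otherwise $j\le B_k$, and Lemma~\ref{lem:dil} gives $v_{k+j}(x)\ge v_k(x)/2$. So, apart from the exceptional event, a time $t\in[T_1,n]$ with $v_t(X_t)<u$ must belong to a stay at a state with $|x|>R_n$ and $v_k(x)<2u$, during which the acceptance probability is at least $v_k(x)/4$. By \eqref{eq:hold} and \eqref{eq:geo},
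\begin{equation}
\label{eq:sticky}
\begin{aligned}
&\esp\big[\ind_{\Omega_n}\#\{t\in[T_1,n]:v_t(X_t)<u\}\big]\\
&\qquad\le1+\sum_{k<n}\esp\int_{|x|>R_n,\,v_k<2u}\sum_{j\ge0}v_ke^{-jv_k/4}\,\rmd\pi\le1+5n\chi_n .
\end{aligned}
\end{equation}

\subsection{The strong law and ergodicity}

Take $L=\lceil u^{-1}\log n\rceil$ and $\delta=n^{-1/2}$. Since $\sqrt{\pi(x)}$ is integrable, $\psi(\delta)\le C\sqrt\delta$. When $B_t\ge1/n$ and $t<n$, we have $-\log n\le\Lambda_t\le\Lambda_{n+L}\le C\log n$. Telescoping gives
$$\sum_{t<n}\ind\{B_t\ge1/n,\ \Lambda_{t+L}-\Lambda_t>\delta\}\le CL\delta^{-1}\log n .$$
Combining this with Lemma~\ref{lem:win}, \eqref{eq:acc2} and \eqref{eq:sticky}, we obtain
$$\esp\Big[\ind_{\Omega_n}\frac1n\sum_{t<n}e_{t,L}\Big]\le C\big(n^{-1/4}+\chi_n\log n+Ln^{-1/4}+Ln^{-1/2}\log n\big).$$
The right side is negligible, because $L=O(n^{1/8}\log n)$.

Let $f$ be as in the theorem, and put $f_n=f\,\ind\{|x|\le(\log n)^{7/\alpha}\}$. Then $\|f_n\|_\infty\le(\log n)^C$. By \eqref{eq:lln}, the expectation of
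$$\ind_{\Omega_n}\frac1n\max_{m\le n}\Big|\sum_{t=1}^m\{f_n(X_t)-\pi(f_n)\}\Big|$$
is negligible, and hence summable along $n=2^i$. So this variable tends to zero almost surely along that sequence. For all large $n$, the event $\Omega_n$ holds and, by Lemma~\ref{lem:grow}, $f_n(X_t)=f(X_t)$ for $t\le n$. Also $\pi(f_n)\to\pi(f)$. Considering $m\in(n/2,n]$ proves the strong law.

With $f(x)=|x|^2$, the strong law gives $\sup_nV_n<\infty$ almost surely. Thus \textbf{B} holds with $h(y)=1+|y|^2$ and $\Xi=\sup_n\Xi_n$. Condition \eqref{eq:tail} holds too, so Theorem~\ref{th:2}(iii) gives ergodicity and containment. \qed

\section{Proof of Theorem \ref{th:3}}
\label{app:3}

\subsection{Construction}

Put $\bar\pi=1\vee\Wst$. For $k\ge1$, let
$$z_k=(k+10)!,\qquad n_k=\lceil e^{z_k^2/4}\rceil,\qquad I_k=\big(z_k,\ z_k+z_k^{-2}/\bar\pi\big),\qquad O_k=\bigcup_{i\ge k}I_i .$$
Choose $I_0=(0,w)$ so that $\Xset=I_0\cup O_1$ has length $1/\bar\pi$. Let $\pi$ be uniform on $\Xset$ and let $X_0\in I_0$. Then $\pi(|x|>R)=O(R^{-2})$. All variances will be at least one, so $Q_t<1$. Hence \textbf{A}1 holds, and after iteration $N_0$ every proposal in $\Xset$ adds a component of weight one. Thus $B_t=M_t$ and
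$$Q_t=\frac{Q_0+\kappa\sum_{\ell\le M_t}\phi_\ell}{1+\kappa M_t}.$$

\emph{Stage $k$} consists of the iterations $t$ with $n_k^{0.7}\le n_k-t\le n_k^{0.9}$. A component added at iteration $t$ is \emph{wide}, with variance $8$, if for some $k$
$$t\text{ is in stage }k,\qquad Q_t(z_k)<\frac1{n_k-t},\qquad Y_1,\dots,Y_{t+1}\notin O_k .$$
Otherwise it is \emph{narrow}, with variance $1$. We show that $\liminf_k\proba(X_{n_k}\in I_k)>0$. This proves the theorem, because $\pi(I_k)\to0$.

\subsection{Reaching the interval $I_k$}

Write $n=n_k$ and $z=z_k$, and let $k\to\infty$. Let $T$ be the first iteration with $Y_{T+1}\in O_k$. For $t\le T$, the state $X_t$ and all the centres in $Q_t$ lie in $[0,z_{k-1}+1]$, and $z_{k-1}=o(z)$. At $z$, therefore, $Q_0$ and the narrow components have density $n^{-2+o(1)}$, and the wide ones have density $n^{-1/4+o(1)}$. All these densities decrease on $[z,\infty)$, vary by a factor $1+o(1)$ over $I_k$, and give $O_{k+1}$ mass at most $n^{-10}$. In particular $Q_t(O_k)\le Q_t(z)$.

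Theorem~\ref{th:2}(i) gives $\inf_tQ_t(I_0)>0$ almost surely, so this infimum exceeds $1/\log n$ with probability tending to one. Let $E$ be the event that every $\lceil\log^3n\rceil$ consecutive iterations in $(N_0,n]$ contain an increment. By \eqref{eq:hold}, $\proba(E)\to1$. On $E$ we have $1+M_t\ge c(1+t)/\log^3n$ for $t\le n$, and hence $M_t\ge n^{0.95}$ during stage $k$.

At most $n_{k-1}=n^{o(1)}$ wide components are created before stage $k$. Therefore
\begin{equation}
\label{eq:early}
\proba(E,\ T\text{ precedes stage }k)\le\sum_{t\le n}\Big(n^{-2+o(1)}+\frac{n^{-1/4+o(1)}}{1+t}\Big)\to0 .
\end{equation}

We claim that on $E$, for $t\le T$ in stage $k$ and $j=n-t$,
\begin{equation}
\label{eq:track}
Q_t(z)\le\frac2j,\qquad\text{and}\qquad Q_t(z)\ge\frac1{4j}\quad\text{if }j\le n^{0.8}.
\end{equation}
For the upper bound, note that the wide components contribute at most $n^{-0.95}$ to $Q_t(z)$ at the start of the stage. Their contribution can increase only through a wide increment, at an iteration $s$ say, after which it is at most $1/(n-s)+n^{-0.95}$. The other terms contribute at most $n^{-2+o(1)}$, and $1/j\ge n^{-0.9}$.

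For the lower bound, consider the iterations $s\in[t-j,t)$, which all belong to stage $k$. If $Q_s(z)\ge1/(n-s)$ for one of them, then Lemma~\ref{lem:dil} gives $Q_t(z)\ge Q_s(z)/2\ge1/(4j)$. Otherwise all the increments in this interval are wide. There are at least $n^{0.65}$ of them, so $Q_t(z)\ge n^{0.65-1-1/4+o(1)}\ge1/j$. This proves \eqref{eq:track}.

On $E$, while $t\le T$ and $n^{0.7}\le j\le n^{0.8}$, the proposal thus falls in $I_k$ with probability at least $1/(5\bar\pi z^2j)$. Since $\log n\sim z^2/4$, the sum of these bounds tends to $1/(200\bar\pi)$. By \eqref{eq:hold}, \eqref{eq:early} and \eqref{eq:track}, the $\F_{T+1}$-measurable event
$$E'=\Big\{T\text{ is in stage }k,\quad Y_{T+1}\in I_k,\quad M_T\ge n^{0.95},\quad Q_T(z)\le\frac2{n-T}\Big\}$$
has probability at least $1-e^{-1/(200\bar\pi)}-o(1)$.

\subsection{Staying in $I_k$}

On $E'$ we have $Q_T(X_T)\ge ce^{-(z_{k-1}+1)^2/2}=n^{-o(1)}>Q_T(Y_{T+1})$. As $\pi$ is uniform, the proposal $Y_{T+1}$ is accepted.

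All components added from iteration $T$ to time $n$ are narrow, and the one centred at $Y_{T+1}$ contributes at most $1/M_T\le n^{-0.95}$ to the density. Hence $Q_t\le3/(n-T)$ on $O_k$ for $T<t<n$, until another proposal falls in $O_k$. Moreover $a_t(x)\le v_t(x)\le Q_t(x)$, and $O_k$ has length at most one. So at each of these iterations, the probability that the chain moves or that the proposal falls in $O_k$ is at most $6/(n-T)$. Given $\F_{T+1}$, neither happens before time $n$ with probability at least $\{1-6/(n-T)\}^{n-T}$, which tends to $e^{-6}$. Therefore
$$\liminf_{k\to\infty}\proba(X_{n_k}\in I_k)\ge e^{-6}\big(1-e^{-1/(200\bar\pi)}\big)>0,$$
and AIMM is not ergodic. \qed

\end{document}
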